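# Residual energy of hard-core birth-and-death annealing near a non-degenerate minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time birth-and-death dynamics of Descombes, Minlos and Zhizhina for discs with a hard core in a convex planar domain, started from a density bounded above and below. The energy $H$ is Lipschitz and has a unique, interior, non-degenerate minimizer with $n$ discs. We also impose a regularity condition that holds for almost every hard core distance. Let $\Delta_i$ be the energy barrier for removing the $i$-th disc of the minimizer. Under geometric cooling over a time $T$, the final positions are asymptotically Gaussian, with disc $i$ frozen at temperature $\Delta_i/\log T$. The mean residual energy is asymptotic to $(\Delta_1+\dots+\Delta_n)/\log T$. This constant is optimal among deterministic monotone schedules that must work for all the energies $\kappa H$, with $\kappa$ in a sufficiently wide fixed interval.

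**Key-words:** birth-and-death dynamics, simulated annealing, residual energy, lower bounds

## 1 Introduction

We determine how accurately the birth-and-death annealing of [1] locates objects in a given time. In this dynamics discs are born at a constant rate and die at a rate depending on the energy and the inverse temperature $\beta$. Their centers stay at least $\epsilon$ apart. The main theorem of [1] states that the law concentrates on the global minima as time and $\beta$ tend to infinity and the discretization step tends to zero. It gives no rate, and the relation between time and $\beta$ is left open there.

The rate is governed by the hard core. A disc never moves, and a slightly misplaced disc forbids the birth of a better placed copy. To correct the error, the dynamics must remove the disc. This requires crossing a barrier $\Delta_i$ that does not shrink with the error.

We work in continuous time, with deterministic monotone schedules and an initial density bounded above and below. The energy has a unique, interior, non-degenerate minimizer with $n$ discs, and the barriers satisfy a condition valid for almost every $\epsilon$; see (A1) and (A2). The *residual energy* is the mean excess of the final energy over the minimum. We prove that:

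1) under geometric cooling over a time $T$, the final configuration has an explicit Gaussian limit law, in which each disc has its own temperature $\Delta_i/\log T$, and the residual energy is asymptotic to $\sum_i\Delta_i/\log T$;

2) no schedule achieves a smaller constant simultaneously for the energies $\kappa H$, $1\le\kappa\le\Lambda$, once $\Lambda$ exceeds an explicit threshold;

3) the order $1/\log T$ cannot be improved for any $\Lambda>1$, and even a schedule tuned to $H$ alone leaves a residual energy of at least $c(\log T)^{-n-1}$.

These statements hold for each energy satisfying the assumptions. The constant involves neither the Hessian, nor the birth rate, nor the depths of the other local minima. For comparison, the best of $T$ independent hard-core Poisson samples has residual energy $O(T^{-1/n})$.

Earlier work on annealing point processes gives sufficient conditions for convergence [2, 3]. On finite spaces, Hajek [4] found the sharp condition. Catoni [5] showed that the optimal error there is a power of $T$ and that geometric schedules are nearly optimal. For annealing diffusions and their discrete versions, Márquez [6] and Pelletier [7] obtained limit laws describing thermal fluctuations at the current temperature. The fluctuations studied here survive a final quench.

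The closest idea is due to Huse and Fisher [8], who predicted logarithmic residual energies in large disordered systems from the freezing of two-level systems. Here a logarithmic law occurs in a fixed finite system, with an exact constant. Nested Gibbs laws with several temperatures are known for systems coupled to several heat baths on separated time scales [9, 10]. In our case a single bath produces them. The proofs use paths as in Holley and Stroock [11], entropy dissipation as in Miclo [12], and a truncation of the weights in Jarzynski's identity [13].

## 2 Description of the model

### 2.1 Configuration space

Let $V\subset\mathbb R^2$ be compact and convex, with non-empty interior. Let $\Gamma=\Gamma_\epsilon$ be the compact space of finite subsets of $V$ with mutual distances at least $\epsilon>0$. Their cardinality is bounded by some $N$. Let $V(\gamma)$ be the set of points of $V$ at distance at least $\epsilon$ from $\gamma$.

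Fix $z>0$. Let $m$ be the measure on $\Gamma$ that equals $z^k/k!$ times Lebesgue measure on $k$-point configurations, with $m(\{\emptyset\})=1$. It satisfies

$$\int\sum_{x\in\gamma}F(\gamma\setminus x,x)\,dm(\gamma)=z\int\!\!\int_{V(\eta)}F(\eta,y)\,dy\,dm(\eta).\tag{1}$$

### 2.2 Energy function

The energy $H$ is given, for each $k$, by a symmetric Lipschitz function on $V^k$. We add a constant so that $\min_\Gamma H=0$, and put $M=\max_\Gamma H$. We assume:

**(A1)** The minimum over $\Gamma$ is attained only at $\bar\gamma=\{\bar x_1,\dots,\bar x_n\}$, where $n\ge1$. The points $\bar x_i$ are interior to $V$ and more than $\epsilon$ apart. Near $\bar x=(\bar x_1,\dots,\bar x_n)$ the energy is $C^2$, with positive definite Hessian $A$.

This is the non-degeneracy hypothesis of [1] in the case of one minimizer.

For $r\le r_0$, with $r_0$ small, let $U_r\subset\Gamma$ consist of the configurations $\{x_1,\dots,x_n\}$ with $|x_i-\bar x_i|<r$. We identify $U_r$ with a product of $n$ discs. The letters $c,C$ denote positive constants that may depend on the model and the initial law, but not on $T$ or the schedule. By (A1) and compactness,

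$$H>cr^2\quad\text{outside }U_r.\tag{2}$$

The Gibbs measure is $\mu_\beta=Z_\beta^{-1}e^{-\beta H}m$. By Laplace's method, $\beta^nZ_\beta$ has a finite positive limit. Moreover, under $\mu_\beta$, the vector $\sqrt\beta\,(x-\bar x)$ converges in total variation to $\mathcal N(0,A^{-1})$. We also have

$$\mu_\beta(H>h)\le e^{-\beta h/2}Z_{\beta/2}/Z_\beta\le Ce^{-\beta h/2}.\tag{3}$$

### 2.3 Removal barriers

A *path* is a finite sequence of configurations in which each jump adds or removes one point. The *height* of a jump between $\eta$ and $\eta\cup y$, in either direction, is $H(\eta)$. The height of a path is the largest height of its jumps.

Let $\Delta_i(\epsilon')$ be the infimum of the heights of paths in $\Gamma_{\epsilon'}$ that start at $\bar\gamma$ and end by removing $\bar x_i$. Put $\Delta_i=\Delta_i(\epsilon)$. The last configuration of such a path in $\Gamma$ has no point at distance less than $\epsilon$ from $\bar x_i$, so $\Delta_i>0$ by (2). We number the discs so that

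$$M\ge\Delta_1\ge\dots\ge\Delta_n>0.$$

Our second assumption is:

**(A2)** $\Delta_i(\epsilon')=\Delta_i+O(|\epsilon'-\epsilon|)$ as $\epsilon'\to\epsilon$, for each $i$.

By compactness, $\bar\gamma$ remains the unique minimizer for $\epsilon'$ near $\epsilon$. The functions $\Delta_i(\cdot)$ are non-decreasing, hence differentiable almost everywhere. Thus, for a given $H$, (A2) holds for almost every $\epsilon$ at which (A1) holds. Both assumptions are in force from now on.

## 3 A non-stationary dynamics

The generator of [1] is

$$L_\beta f(\gamma)=\sum_{x\in\gamma}e^{\beta(H(\gamma)-H(\gamma\setminus x))}\big(f(\gamma\setminus x)-f(\gamma)\big)+z\int_{V(\gamma)}\big(f(\gamma\cup y)-f(\gamma)\big)dy .$$

By (1), it is symmetric with respect to $e^{-\beta H}m$, with Dirichlet form

$$\mathcal D_\beta(f)=z\int\!\!\int_{V(\eta)}\big(f(\eta\cup y)-f(\eta)\big)^2e^{-\beta H(\eta)}\,dy\,dm(\eta).$$

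A *schedule* is a non-decreasing $C^1$ function $\beta:[0,T]\to[0,\infty)$, where $T\ge2$. Bounded monotone schedules with jumps are $L^1$ limits of these, so our lower bounds on the residual energy extend to them.

Let $\gamma_t$ be the process with generator $L_{\beta_t}$, and let $p_t$ be its density with respect to $m$. Unless stated otherwise, it starts from a fixed law $\nu$ whose density lies between two positive constants. The residual energy is

$$R(\beta)=\mathbb E\,H(\gamma_T).$$

The mean number of jumps is at most $N+2z|V|T$, whatever the schedule.

For $a>0$ define

$$\tau(a)=\min\Big\{s\in[0,T]:\int_s^Te^{-a\beta_t}dt\le1\Big\}.$$

Put $b(a)=\beta_{\tau(a)}$ if $\tau(a)>0$, and $b(a)=0$ otherwise. One should think of $b(a)$ as the inverse temperature at which barriers of height $a$ stop being crossed. Both functions are non-increasing, and

$$b(a)\le a^{-1}\log T.\tag{4}$$

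For the schedule $\kappa\beta$, the corresponding functions are $\tau(\kappa a)$ and $\kappa b(\kappa a)$.

**Lemma 1.** *The process started from $\nu$ satisfies $p_t\ge ce^{-\beta_tH}$. If it is started instead at time $s$ from $\mu_B$, with $B\le\beta_s$, then for $t\ge s$ and $h>0$:*

*1) $p_t\ge Z_B^{-1}e^{-\beta_tH}$;*

*2) $\mathbb P(H(\gamma_t)>h)\le\mu_B(H>h)$;*

*3) if $t\ge\tau(a)$, the probability of a jump of height at least $a+h$ during $[t,T]$ is at most $CZ_B^{-1}e^{-Bh}$.*

**Lemma 2.** *There is a constant $K$ such that the following hold for $r\le r_0$, $\beta\ge0$ and bounded $f$.*

*1) A path in $\Gamma$ that starts at $x\in U_r$ and removes $x_i$ has height at least $\Delta_i-Kr$.*

*2) For $0\le k<n$, let $f_k$ be the Lebesgue average of $f$ over the coordinates $x_{k+1},\dots,x_n$ of $U_r$. Then*

$$\int_{U_r}(f-f_k)^2dm\le r^{-K}e^{\beta(\Delta_{k+1}+Kr)}\mathcal D_\beta(f).$$

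*3) $\int_\Gamma(f-f(\emptyset))^2dm\le Ce^{\beta M}\mathcal D_\beta(f)$.*

**Lemma 3.** *Suppose $b(a)\ge1$. Start the process from $\nu$ at time $0$, or from $\mu_B$ at a time $s\le\tau(a)$ with $B\le\beta_s$. There is a deterministic time $\sigma(a)\in[\tau(a),T]$ with the following properties, where $\hat\beta=\beta_{\sigma(a)}$ and $\hat p=p_{\sigma(a)}$.*

*1) $\sigma(a)\le\tau(a')$ whenever $a'>0$ and $(a-a')b(a)\ge1$.*

*2) The total variation distance between $\hat p\,m$ and $\mu_{\hat\beta}$ is at most $C\hat\beta e^{-\hat\beta(a-M)/2}$.*

*3) For $r\le r_0$ and $0\le k<n$, there is a function $u\ge0$ of $x_1,\dots,x_k$ (a constant if $k=0$) such that*

$$\int_{U_r}\big|\hat p-uZ_{\hat\beta}^{-1}e^{-\hat\beta H}\big|\,dm\le C\hat\beta\,r^{-K/2}e^{-\hat\beta(a-\Delta_{k+1}-Kr)/2}.$$

*The constants do not depend on $a$, $s$ or $B$.*

These lemmas are proved in Appendix A.

## 4 Convergence of the final configuration

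Write $A=Q^{\mathsf T}Q$ with $Q$ lower triangular. For $x\in U_{r_0}$ define

$$w=(w_1,\dots,w_n)=\sqrt{\log T}\;Q(x-\bar x),\qquad w_i\in\mathbb R^2,$$

and set $w=0$ elsewhere. The vectors $w_1,\dots,w_k$ determine, and are determined by, the centers $x_1,\dots,x_k$.

**Theorem 1.** *Consider a sequence of schedules with $T\to\infty$. Assume that:*

*1) $b(G)\to\infty$ for some $G>M$;*

*2) $b(a)/\log T\to g(a)$ for all $a$ near $\Delta_1,\dots,\Delta_n$, where $g$ is positive and continuous at each $\Delta_i$.*

*Then $\mathbb P(\gamma_T\in U_{r_0})\to1$. The vector $w(\gamma_T)$ converges in total variation to a family of independent Gaussian vectors with laws $\mathcal N(0,g(\Delta_i)^{-1}I_2)$. Consequently*

$$\log T\cdot H(\gamma_T)\Longrightarrow\sum_{i=1}^n\frac{E_i}{g(\Delta_i)},\tag{5}$$

*where the $E_i$ are independent exponential variables of mean one.*

The proof is in Appendix B. Thus, given the discs that precede it, disc $i$ has asymptotically the conditional Gibbs law at inverse temperature $b(\Delta_i)$.

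**Corollary.** *Fix $\Lambda\ge1$ and take the geometric schedule $\beta_t=\kappa T^{t/T}$. As $T\to\infty$, uniformly in $\kappa\in[1,\Lambda]$, the $w_i(\gamma_T)$ become independent with laws $\mathcal N(0,\Delta_iI_2)$, and*

$$\log T\cdot R(\beta)\to\Delta_1+\dots+\Delta_n .$$

**Proof.** We have

$$\int_s^Te^{-a\beta_t}dt=\frac{T}{\log T}\int_{\beta_s}^{\kappa T}e^{-av}\frac{dv}{v}.$$

Hence $b(a)\sim a^{-1}\log T$ along any sequence of values of $\kappa$ in $[1,\Lambda]$. Theorem 1 applies with $g(a)=1/a$.

It remains to pass to the mean in (5). At time $\sigma(M+1)$ the inverse temperature is at least $c\log T$. By Lemma 3, the law at that time is within $CT^{-c}$ of equilibrium. Lemma 1 and (3) give

$$\mathbb P(\log T\cdot H(\gamma_T)>v)\le Ce^{-cv}+CT^{-c}.$$

Since $H\le M$, the variables in (5) are uniformly integrable. □

## 5 Lower bounds

Applying the schedule $\beta$ to the energy $\kappa H$ gives the same process as applying $\kappa\beta$ to $H$. The best accuracy available when the scale of the energy is known only within a factor $\Lambda$ is therefore

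$$R_\Lambda(T)=\inf_\beta\ \sup_{1\le\kappa\le\Lambda}R(\kappa\beta).$$

The infimum is over all schedules on $[0,T]$. They may depend on $H$, $\nu$ and $T$ in any way.

**Theorem 2.** *1) For $0<a<\Delta_1$ there is $c>0$ such that every schedule satisfies*

$$R(\beta)\ge c\,(1+b(a))^{-n-1}.$$

*2) For $1\le\theta<\theta'$ there is $c>0$ such that every schedule satisfies*

$$\sup_{\theta\le\kappa\le\theta'}R(\kappa\beta)\ge \frac{c}{1+b(\theta\Delta_1)}.$$

*In particular, by (4), $R_1(T)\ge c(\log T)^{-n-1}$, and $R_\Lambda(T)\ge c_\Lambda/\log T$ for every $\Lambda>1$.*

The proof is in Appendix C. We can now identify the optimal constant.

**Main theorem.** *Assume (A1) and (A2), and let the initial density be bounded above and below. For every $\Lambda>M/\Delta_1$,*

$$\lim_{T\to\infty}\ \log T\cdot R_\Lambda(T)=\Delta_1+\dots+\Delta_n .$$

*The limit is attained by the schedule $\beta_t=T^{t/T}$, which does not depend on $H$.*

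**Proof.** The Corollary gives the upper bound. For the lower bound, take schedules along a sequence $T\to\infty$ such that

$$\log T\cdot\sup_{1\le\kappa\le\Lambda} R(\kappa\beta)\to\ell<\infty.$$

Choose $G\in(M,\Lambda\Delta_1)$ and $\theta\in(1,G/M)$. Then $\theta<\Lambda$.

Part 1 of Theorem 2, applied to $\Lambda\beta$ with $a=G/\Lambda$, shows that $b(G)\to\infty$. Part 2, with $\theta'=\Lambda$, shows that $b(\theta\Delta_1)\ge c\log T$ for large $T$.

By Helly's selection theorem, we may assume that $b(a)/\log T\to g(a)$ on $(0,\theta\Delta_1]$. The function $g$ is positive and non-increasing, and $g(a)\le1/a$ by (4). It has at most countably many discontinuities. We can therefore choose $\kappa\in(1,\theta)$ such that $g$ is continuous at every $\kappa\Delta_i$.

The schedules $\kappa\beta$ satisfy the hypotheses of Theorem 1, with the level $G/\kappa>M$ and the limit function $a\mapsto\kappa g(\kappa a)$. By (5) and Fatou's lemma,

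$$\ell\ge\sum_i\frac1{\kappa g(\kappa\Delta_i)}\ge\sum_i\Delta_i .\qquad\square$$

**Remark.** The freedom in $\kappa$ is used to avoid schedules for which $b$ changes abruptly at one of the barriers. For $1<\Lambda\le M/\Delta_1$ we obtain the order of $R_\Lambda(T)$ but not its constant. For $\Lambda=1$ our bounds leave a gap between $(\log T)^{-n-1}$ and $(\log T)^{-1}$.

## 6 Application to object detection

The energies used for images in [1] consist of a data term and an overlap penalty:

$$H(\gamma)=\sum_{x\in\gamma}H_1(x)+\sum_{\{x,y\}\subset\gamma}H_2(x,y),\qquad H_2\ge0.$$

In this section we keep the normalization $H(\emptyset)=0$ and denote the minimum by $\bar H<0$. Heights are measured from $\bar H$. We assume (A1) and (A2). This requires a smoothly interpolated data term, since one that is constant on pixels is degenerate.

Removing $\bar x_i$ in a single jump gives

$$\Delta_i\le-H_1(\bar x_i)-\sum_{j\ne i}H_2(\bar x_i,\bar x_j).$$

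Hence $\sum_i\Delta_i\le|\bar H|$. The relative error of geometric cooling is thus at most $(1+o(1))/\log T$.

This bound is attained whenever the hard core is the only interaction. If $H_2=0$, the last jump of any path removing $\bar x_i$ has height

$$H(\eta)-\bar H=H(\eta\cup\bar x_i)-\bar H-H_1(\bar x_i)\ge-H_1(\bar x_i).$$

So $\Delta_i=|H_1(\bar x_i)|$. The same computation holds for $\epsilon'$ near $\epsilon$, so (A2) follows from (A1) in this case. For every such data term and every $\Lambda>M/\Delta_1$, where $M$ is the oscillation of $H$,

$$\frac{R_\Lambda(T)}{|\bar H|}\sim\frac1{\log T}.$$

Asymptotically, halving the error requires squaring the running time.

With an overlap penalty, a disc can also be displaced by a competitor. Suppose the centers of $\bar\gamma$ are more than $2\epsilon$ apart and more than $\epsilon$ from the boundary. Adding a point $y$ and then removing $\bar x_i$ gives

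$$\Delta_i\le\min_{|y-\bar x_i|=\epsilon}H\big((\bar\gamma\setminus\bar x_i)\cup y\big)-\bar H .$$

The barrier is therefore at most the cost of misplacing the disc by one hard core distance.

## 7 Conclusion

Under (A1) and (A2), the removal barriers determine both the limit law of geometric cooling and the best constant for monotone schedules that tolerate a wide enough uncertainty in the scale of the energy.

The lower bounds concern the final state of the continuous-time dynamics. They do not cover reheating, state-dependent schedules, a fixed discretization step, or keeping the best configuration visited. They also do not cover the geometric moves, such as translations, proposed in the conclusion of [1]. Within the present setting, the main open question is the behavior of $R_1(T)$.

## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** The densities solve $\partial_tp_t=L^*_{\beta_t}p_t$, where $L^*_\beta p=e^{-\beta H}L_\beta(pe^{\beta H})$. This operator is bounded and annihilates $e^{-\beta H}$. The evolution preserves positivity, also when a bounded killing term is added. Duhamel's formula therefore allows comparison with sub- and supersolutions.

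Since $H\ge0$, the function $e^{-\beta_tH}$ is non-increasing in $t$ and is a subsolution. This proves the first assertion and part 1.

Now kill the process at time $s$ with probability $1-e^{-(\beta_s-B)(H-h)_+}$, and afterwards at rate $\dot\beta_t(H-h)_+$. Let $q_t$ be the density of the surviving process, and put

$$\phi_t=Z_B^{-1}e^{-Bh}e^{-\beta_t(H-h)}.$$

Then $q_s\le\phi_s$, with equality on $\{H>h\}$. Moreover $L^*_{\beta_t}\phi_t=0$ and

$$\partial_t\phi_t=-\dot\beta_t(H-h)\phi_t\ge-\dot\beta_t(H-h)_+\phi_t.$$

Hence $q_t\le\phi_t$. The probability of being killed by time $t$ is consequently at most

$$\mu_B(H>h)-\int_{H>h}\phi_s\,dm-\int_s^t\!\!\int_{H>h}\partial_v\phi_v\,dm\,dv=\mu_B(H>h)-\int_{H>h}\phi_t\,dm .$$

Adding the surviving mass in $\{H>h\}$ proves part 2.

By (1), the total rate of jumps of height at least $a+h$ under $e^{-\beta H}m$ is at most $2z|V|m(\Gamma)e^{-\beta(a+h)}$. The mean number of such jumps made by the surviving process during $[t,T]$ is therefore at most

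$$CZ_B^{-1}e^{-Bh}\int_t^Te^{-a\beta_v}dv\le CZ_B^{-1}e^{-Bh}.$$

The probability of being killed is at most $\mu_B(H>h)\le m(\Gamma)Z_B^{-1}e^{-Bh}$. This proves part 3. □

**Proof of Lemma 2.** We decrease $r_0$ when necessary.

*Part 1.* Replace each initial center $x_j$ by $\bar x_j$ until its first removal. This gives a path in $\Gamma_{\epsilon-r}$ starting at $\bar\gamma$, and changes heights by $O(r)$. Now apply (A2).

*Part 2.* By convexity there is $K_1$ such that every point of $V$ lies within $K_1r$ of a point of $r\mathbb Z^2$ whose $r$-neighborhood is contained in $V$. To see this, contract $V$ towards an interior point and then round.

Fix $i$. By (A2), there is a path in $\Gamma_{\epsilon+(2K_1+2)r}$, from $\bar\gamma$ to the first removal of $\bar x_i$, of height at most $\Delta_i+Cr$. Move each added center to a lattice point as above. The new path lies in $\Gamma_{\epsilon+2r}$, has height at most $\Delta_i+Cr$, and uses only $O(r^{-2})$ sites. After erasing loops, its length $l$ is at most $r^{-C}$.

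For each site $v$ of this path, let $X_v$ be uniform in the disc of radius $r$ about $v$, independently over sites. Replace $v$ by $X_v$ throughout. We obtain a random path in $\Gamma$ of height at most $\Delta_i+Cr$. Its first configuration $X$ is uniform on $U_r$. Its last configuration $Y$ does not involve $X_{\bar x_i}$.

For each jump, the pair $(\eta,y)$ has density at most $r^{-C}$ with respect to $z\,dy\,dm(\eta)$. The Cauchy–Schwarz inequality along the path gives

$$\mathbb E\big(f(X)-f(Y)\big)^2\le l^2r^{-C}e^{\beta(\Delta_i+Cr)}\mathcal D_\beta(f).$$

Since $Y$ does not involve $X_{\bar x_i}$, the left side bounds the mean variance of $f(X)$ in its $i$-th coordinate. Sum over $i>k$ and use the subadditivity of variance for product measures (the Efron–Stein inequality).

*Part 3.* For $\gamma=\{x_1,\dots,x_k\}$,

$$(f(\gamma)-f(\emptyset))^2\le N\sum_{j\le k}\big(f(\{x_1,\dots,x_j\})-f(\{x_1,\dots,x_{j-1}\})\big)^2 .$$

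Integrate, and use $e^{-\beta H}\ge e^{-\beta M}$. □

**Proof of Lemma 3.** Let $s$ be the starting time. Put

$$f_t=(p_te^{\beta_tH})^{1/2},\qquad\Phi(t)=\int p_t\log f_t^2\,dm.$$

The densities are bounded above and below on $[s,T]$, so we may differentiate. The inequality $(x^2-y^2)(\log x^2-\log y^2)\ge4(x-y)^2$ gives

$$\Phi'(t)\le M\dot\beta_t-4\mathcal D_{\beta_t}(f_t).$$

We have $\Phi\ge-m(\Gamma)$. For either initial law, $\Phi(s)\le C+M\beta_s$; for $\mu_B$, use $Z_B\ge m(\Gamma)e^{-BM}$. Thus

$$\int_s^t\mathcal D_{\beta_v}(f_v)\,dv\le C(1+\beta_t).$$

Splitting time according to the dyadic values of $\beta_t\ge1$, we obtain

$$\int_{\tau(a)}^T\beta_t^{-2}\mathcal D_{\beta_t}(f_t)\,dt\le C.$$

Define $\tau'$ by $\int_{\tau'}^Te^{-a\beta_t}dt=1/2$. The integral of $e^{-a\beta_t}$ over $[\tau(a),\tau']$ is also $1/2$. Hence some $\sigma=\sigma(a)$ in this interval satisfies

$$\mathcal D_{\hat\beta}(f_\sigma)\le C\hat\beta^2e^{-a\hat\beta}.\tag{6}$$

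If $(a-a')b(a)\ge1$, then $\int_\sigma^Te^{-a'\beta_t}dt\ge e/2>1$. This proves part 1.

For part 3, combine (6) with part 2 of Lemma 2. Since $e^{-\hat\beta H}\le1$, the function $v=(f_\sigma)_ke^{-\hat\beta H/2}$ satisfies

$$\|\sqrt{\hat p}-v\|_{L^2(U_r,m)}\le\delta:=C\hat\beta r^{-K/2}e^{-\hat\beta(a-\Delta_{k+1}-Kr)/2}.$$

If $\delta\le1$, then $\|\hat p-v^2\|_{L^1(U_r,m)}\le3\delta$. If $\delta>1$, take $u=0$.

Part 2 follows in the same way from part 3 of Lemma 2, after normalizing the resulting multiple of $e^{-\hat\beta H}$. □

## Appendix B. Proof of Theorem 1

By Lemma 3, the law at time $s_0=\sigma(G)$ is within $o(1)$ of $\mu_{\beta_{s_0}}$, and $\beta_{s_0}\to\infty$. Fix a small $\eta>0$, and choose $r\le r_0$ with $Kr\le\eta/2$. Lemma 1, together with (2), (3) and part 1 of Lemma 2, gives the following fact. In part 3 of Lemma 1 we take $h=\eta/2$.

**(F)** At any deterministic time $t\ge s_0$, we have $\gamma_t\in U_r$ with probability $1-o(1)$. If also $t\ge\tau(a)$, then with probability $1-o(1)$ all discs of $\gamma_t$ with $\Delta_i\ge a+\eta$ survive until $T$.

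The same holds for $t\ge s$ if the process is restarted from $\mu_{\beta_s}$ at a time $s\ge s_0$.

Let $\mathcal N_k$ be the claimed limit law of $(w_1,\dots,w_k)$. We use induction over the distinct values $\Delta$ of the barriers, in decreasing order. Put

$$k=\#\{i:\Delta_i>\Delta\},\qquad k'=\#\{i:\Delta_i\ge\Delta\}.$$

Assume that the first $k$ components of $w(\gamma_T)$ converge in total variation to $\mathcal N_k$. This is an empty assumption if $k=0$.

Take $\eta<\Delta$ with $\Delta+2\eta<G$, and with $\Delta+2\eta\le\Delta_k$ if $k\ge1$. Set

$$s=\sigma(\Delta+\eta),\qquad s'=\tau(\Delta-\eta).$$

For large $T$, Lemma 3 gives $s_0\le s\le s'$ and

$$b(\Delta+\eta)\le\beta_s\le\beta_{s'}=b(\Delta-\eta).\tag{7}$$

Let $\mathcal G$ be the law of $n$ independent $\mathcal N(0,g(\Delta)^{-1}I_2)$ vectors. Let $\psi$ be the density of $\mathcal N_k$ with respect to the corresponding marginal of $\mathcal G$, truncated at a level $\rho\ge1$. If $k=0$, then $\psi=1$. We also regard $\psi$ as a function on $U_r$ through $w$, and set it to zero outside $U_r$.

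We write $\approx$ when the difference, measured in total variation for measures, vanishes as we let $T\to\infty$, then $\eta\to0$, then $\rho\to\infty$.

By (7) and the continuity of $g$ at $\Delta$, both $\beta_s/\log T$ and $\beta_{s'}/\log T$ tend to $g(\Delta)$ in this limit. Laplace's method then shows that:

- the images of $\psi\mu_{\beta_s}$ and $\psi\mu_{\beta_{s'}}$ under $w$ are $\approx\psi\mathcal G$;
- $Z_{\beta_{s'}}/Z_{\beta_s}\approx1$.

Also, the marginal of $\psi\mathcal G$ on the first $k'$ components is $\approx\mathcal N_{k'}$.

*The law at time $s$.* By (F), the first $k$ centers at time $s$ equal those at time $T$ with probability $1-o(1)$. So the first $k$ components of $w(\gamma_s)$ have law $\approx\mathcal N_k$.

By (F) and part 3 of Lemma 3, the law of $\gamma_s$ is within $o(1)$ of a measure $u\mu_{\beta_s}$ on $U_r$, where $u$ depends only on the first $k$ centers. The function $\psi$ also depends only on these centers. The distance between $u\mu_{\beta_s}$ and $\psi\mu_{\beta_s}$ therefore equals the distance between their marginals on these centers. Consequently

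$$\operatorname{Law}(\gamma_s)\approx\psi\mu_{\beta_s}.$$

*The law at time $s'$.* Let $\mathbb E^*$ refer to the process started from $\mu_{\beta_s}$ at time $s$. By (F), this process satisfies $\psi(\gamma_s)=\psi(\gamma_{s'})$ with probability $1-o(1)$. By part 1 of Lemma 1, its law at time $s'$ is within $1-Z_{\beta_{s'}}/Z_{\beta_s}$ of $\mu_{\beta_{s'}}$. Uniformly over $|F|\le1$, we obtain

$$\mathbb EF(\gamma_{s'})\approx\mathbb E^*\big[\psi(\gamma_s)F(\gamma_{s'})\big]\approx\mathbb E^*\big[(\psi F)(\gamma_{s'})\big]\approx\int\psi F\,d\mu_{\beta_{s'}} .$$

Thus the first $k'$ components of $w(\gamma_{s'})$ have law $\approx\mathcal N_{k'}$.

*The law at time $T$.* By (F) with $a=\Delta-\eta$, these components are unchanged at time $T$ with probability $1-o(1)$. The law of $\gamma_T$ does not depend on $\eta$ or $\rho$, so the induction step is complete.

Finally, Taylor's formula gives $\log T\cdot H(\gamma_T)-\frac12|w(\gamma_T)|^2\to0$ in probability. This proves (5). □

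## Appendix C. Proof of Theorem 2

### A misplaced disc survives

**Lemma 4.** *There are $B_*$ and $c>0$ with the following property. Let $B\ge B_*$, and suppose that $b(a)\le B$ for some $0<a\le\Delta_1-B^{-1/4}$. Then*

$$\mathbb P\big(H(\gamma_T)\ge c/B\big)\ge c\,\omega .$$

*Here $\omega=Z_B$ for the process started from $\nu$. For the process started from $\mu_{\beta_\sigma}$ at a time $\sigma$ with $\beta_\sigma\le B$, we have $\omega=Z_B/Z_{\beta_\sigma}$.*

**Proof.** Let $s=\inf\{t:\beta_t>B\}$, with $s=T$ if this set is empty. Then $s\ge\tau(a)$. By Lemma 1, or by the lower bound on $p_0$ if $\beta_0>B$, the law of $\gamma_s$ is at least $c\,\omega\mu_B$. It suffices to treat the process started from $\mu_B$ at time $s$.

Put $r=B^{-1/3}$. With probability bounded below, $\gamma_s\in U_r$ and $|x_1-\bar x_1|\ge B^{-1/2}$.

If $s<T$, then $B\le\beta_s$. By Lemma 2, removing $x_1$ requires a jump of height at least $\Delta_1-Kr\ge a+\frac12B^{-1/4}$. By Lemma 1, this has probability at most $CB^ne^{-B^{3/4}/2}$, which tends to zero.

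If $x_1$ survives, then $\gamma_T\notin U_{B^{-1/2}}$, and (2) gives $H(\gamma_T)\ge c/B$. □

Part 1 of Theorem 2 follows by taking $B=\max\{B_*,(\Delta_1-a)^{-4},b(a)\}$ and using $Z_B\ge cB^{-n}$.

### Choice of the scale

We turn to part 2. We look for an interval of levels on which $b$ at most doubles, by the argument of Borel's growth lemma.

Let $b_0$ be a large constant, and put $a_1=(\theta+\theta')\Delta_1/2$. If $b(a_1)\le b_0$, part 1 applied to $\theta'\beta$ at the level $a_1/\theta'$ gives $R(\theta'\beta)\ge c$, and we are done.

Otherwise define, for $j\ge1$,

$$b_j=b(a_j),\qquad a_{j+1}=a_j-2\theta'b_{j-1}^{-1/4}.$$

Stop at the first $J\ge1$ for which $b_{J+1}\le2b_J$. For $1\le j\le J$ we have $b_j\ge2^{j-1}b_0$. The total descent of the levels is therefore $O(b_0^{-1/4})$. If $b_0$ is large, all levels exceed $\theta\Delta_1$. Hence $b_j\le b(\theta\Delta_1)$, and $J$ is finite.

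Define $\kappa\in[\theta,\theta']$ by $\kappa\Delta_1=(a_J+a_{J+1})/2$, and put $a_j'=a_j/\kappa$. Then

$$a_j'-\Delta_1\ge b_{j-1}^{-1/4}\quad(1\le j\le J),\qquad \Delta_1-a_{J+1}'\ge b_{J-1}^{-1/4}.\tag{8}$$

From now on we run the schedule $\kappa\beta$, while $\tau$ and $b$ still refer to $\beta$.

### Propagation of equilibrium

Let $\sigma_0\le\tau(a_1)$ be the first time at which $\kappa\beta_t\ge b_0$. The law at that time is at least $cZ_{b_0}\mu_{b_0}$. At the cost of a constant factor in the final bound, we may start the process from $\mu_{b_0}$ at time $\sigma_0$. In the estimates below, $c$ and $C$ do not depend on $b_0$.

For $1\le j\le J$, let $\sigma_j$ be the time given by Lemma 3 for this process at the level $a_j'$. Put $B_j=\kappa\beta_{\sigma_j}$ and $B_0=b_0$. Part 1 of that lemma gives

$$\tau(a_j)\le\sigma_j\le\tau(a_{j+1}),\qquad \kappa b_j\le B_j\le\kappa b_{j+1}.$$

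Let $e_j$ be the total variation distance between the law at time $\sigma_j$ and $\mu_{B_j}$, so that $e_0=0$. Take $r=b_{j-1}^{-1/3}$. Part 2 of Lemma 1, applied from time $\sigma_{j-1}$, together with (2) and (3), gives

$$\mathbb P(\gamma_{\sigma_j}\notin U_r)\le e_{j-1}+C/b_{j-1},\qquad \mu_{B_j}(\Gamma\setminus U_r)\le C/b_{j-1}.$$

By (8), we have $a_j'-\Delta_1-Kr\ge\frac12b_{j-1}^{-1/4}$. Also $B_j\ge b_{j-1}$. Part 3 of Lemma 3, with $k=0$, then shows that on $U_r$ the law of $\gamma_{\sigma_j}$ is within $C/b_{j-1}$ of $u\mu_{B_j}$, for a constant $u$.

Comparing masses gives $u\ge1-e_{j-1}-C/b_{j-1}$. Since $e_j$ is the mass of the positive part of $\mu_{B_j}-\operatorname{Law}(\gamma_{\sigma_j})$,

$$e_j\le\mu_{B_j}(\Gamma\setminus U_r)+(1-u)_++C/b_{j-1}\le e_{j-1}+C/b_{j-1}.$$

Summing over $j$, we obtain $e_J\le C/b_0$.

### Conclusion of the proof

Put $B=\kappa b_{J+1}$. Then $B_J\le B\le2B_J$, so $Z_B/Z_{B_J}\ge c$. By (8), Lemma 4 applies to the schedule $\kappa\beta$, with $a=a_{J+1}'$ and starting time $\sigma_J$. It gives

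$$\mathbb P\big(H(\gamma_T)\ge c/B\big)\ge c-C/b_0 .$$

Fix $b_0$ so large that the right side is positive. Since $B\le\theta'b(\theta\Delta_1)$, part 2 follows. □
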